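# Statistical and Computational Limits of Minimum-Volume Multi-Source Prediction-Powered Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-source prediction-powered inference weights $S$ pseudo-labeled datasets so as to minimize the volume of a confidence region. We ask how many gold-standard labels $n$ are needed to match the oracle weights, within a factor $1+\epsilon$ in volume radius, when $S$ and the dimension $p$ are large. We study Gaussian mean inference in which each source reports $n$ values of its own predictor. Single-source covariances are bounded by $\kappa$, and the oracle covariance and its inverse have bounded average eigenvalues. Without a time limit, order $p+\kappa\log(S+1)/p$ labels suffice. Although the volume criterion is nonconvex, a convex program also matches the oracle, using order $\kappa\sqrt{\log(S+1)}$ additional labels. Both regions have exact coverage. We prove lower bounds in the regime $\kappa=\lceil p^a\rceil$, $a>1$, $S=\kappa^3$. The first label count is optimal up to a constant. Under the bipartite planted clique conjecture, the second has the optimal exponent among polynomial-time regions of any shape. Below that exponent, such regions cannot improve on target-only inference in the worst case, even when the oracle radius is smaller by an arbitrary constant factor.

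## 1 Introduction

Prediction-powered inference (PPI) uses machine predictions on unlabeled data to sharpen inference from a small labeled sample (Angelopoulos et al., 2023a,b). Li, Jiang and Zhang (2026) extend it to several sources, each with its own unlabeled sample and predictor. Their method, MPPI, chooses simplex weights that minimize the log-determinant of an estimated covariance matrix. With the dimension and the number of sources fixed, they prove that the resulting region asymptotically has the oracle volume.

This guarantee does not say how many labels are needed to learn the weights, although labels are the scarce resource. It also concerns a global minimizer of a criterion that is nonconvex for vector parameters. Difficulty with that particular minimization need not matter, since an analyst may use matrix weights or a region that is not an ellipsoid. This leads to the following question.

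*How many labels does any valid confidence region need to match the MPPI oracle, and does the answer change if the region must be computed in polynomial time?*

Existing multi-predictor theory does not settle this. Shan et al. (2025) obtain optimal matrix weights in closed form. These have $p^2S$ coefficients, and the analysis keeps $p$ and $S$ fixed. Cowen-Breen et al. (2026) prove minimax optimality for mean squared error under a sampling budget, given the covariance.

On the computational side, Gao et al. (2025a,b) study small sets containing most of the mass of an arbitrary distribution. Their hardness results restrict the output to balls or ellipsoids. Diakonikolas et al. (2026) prove statistical-query lower bounds on the diameter of adaptive robust confidence sets. The reductions closest to ours concern sparse principal components, submatrix detection and sparse canonical correlation (Berthet and Rigollet, 2013; Ma and Wu, 2015; Gao, Ma and Zhou, 2017; Brennan and Bresler, 2020).

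We answer the question for a Gaussian mean, given the data that MPPI uses and a well-conditioned oracle (Assumptions 1 and 2). Let $\kappa$ bound the single-source covariances and put $\ell=\log(S+1)$. There are three contributions.

First, a ridge-stabilized MPPI criterion matches the oracle radius with order $p+\kappa\ell/p$ labels. No valid region improves this order when $\kappa=\lceil p^a\rceil$, $a>1$ and $S=\kappa^3$.

Second, a convex relaxation matches the oracle radius in polynomial time with order $p+\kappa\ell/p+\kappa\sqrt\ell$ labels. For bounded $\kappa$, this allows exponentially many sources.

Third, in the same regime and under the bipartite planted clique conjecture, every valid polynomial-time region needs $\kappa^{1-o(1)}$ labels. For example, when $\kappa=p^2$ the statistical requirement has order $p\log p$, whereas the polynomial-time requirement is $p^{2+o(1)}$.

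Section 2 gives the model. Section 3 constructs the two regions, and Section 4 gives the lower bounds. Section 5 discusses scope and open questions. Proofs are in Appendices A–D.

## 2 Model Setup

We use the homogeneous setting of Li et al. (2026) with squared loss, so that $\theta^*=\mathbb EY\in\mathbb R^p$. The target sample is $(X_i,Y_i)$, $i\le n$. Source $s\in\{1,\dots,S\}$ holds covariates $X_i^{(s)}$, $i\le n$, and a fixed predictor $f^{(s)}$. All observations are independent, and all covariates have the same law. The analyst receives
$$\mathcal D=\{Y_i,\ f^{(s)}(X_i),\ f^{(s)}(X_i^{(s)}):\ i\le n,\ s\le S\}.$$
These are the data from which MPPI is computed. Raw source covariates are not pooled.

Define
$$Z_{i0}=Y_i,\qquad Z_{is}=Y_i-f^{(s)}(X_i)+f^{(s)}(X_i^{(s)}).$$
Each has mean $\theta^*$. Stack them into i.i.d. vectors $Z_i\in\mathbb R^d$, where $d=p(S+1)$. Let $Q$ be the covariance of $Z_i$, with $p\times p$ blocks $Q_{st}$.

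Let $\mathcal W$ be the simplex with vertices $e_0,\dots,e_S$. The MPPI estimator with weight $w\in\mathcal W$ is $n^{-1}\sum_{i,s}w_sZ_{is}$. Its covariance is $\Sigma(w)/n$, where $\Sigma(w)=\sum_{s,t}w_sw_tQ_{st}$.

The volume radius $\operatorname{rad}(\mathcal C)$ of a measurable set is the radius of a ball of equal volume. A factor $\Lambda$ in radius is thus a factor $\Lambda^p$ in volume. Fix $\alpha\in(0,1)$. The Wald ellipsoid with known covariance has radius
$$r(w)=(\chi^2_{p,1-\alpha}/n)^{1/2}\det\Sigma(w)^{1/(2p)}.$$
The target-only radius is $r_0=r(e_0)$, and the oracle radius is $r^*=\min_{w\in\mathcal W}r(w)$.

**Assumption 1.** The vector $(Y,f^{(1)}(X),\dots,f^{(S)}(X))$ is Gaussian, $Q\succ0$, and $Q_{ss}\preceq\kappa I_p$ for $0\le s\le S$.

The last condition is equivalent to $\Sigma(w)\preceq\kappa I_p$ on $\mathcal W$, so $\kappa$ quantifies the boundedness in Assumption 5 of Li et al. Large $\kappa$ allows noisy predictors that become useful only when many are averaged. Predictors may be biased and arbitrarily correlated.

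**Assumption 2.** Some minimizer $w^*$ of $r(w)$ satisfies $\operatorname{tr}\Sigma(w^*)\le bp$ and $\operatorname{tr}\{\Sigma(w^*)^{-1}\}\le bp$.

Assumption 2 fixes the scale against which $\kappa$ is measured. It does not require a unique minimizer.

For $\kappa,b\ge1$, let $\mathcal G(\kappa,b)$ be the class of laws satisfying both assumptions. A possibly randomized region $\mathcal C(\mathcal D)$ is *valid* if it covers $\theta^*$ with probability at least $1-\alpha$ throughout this class. It is *polynomial-time* if membership of a given point can be decided from $\mathcal D$ in time polynomial in $n$, $p$ and $S$. As is customary, we suppress the rounding of real numbers to polynomially many bits; see Ma and Wu (2015).

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product.

## 3 Attaining the Oracle Radius

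### 3.1 Methodology

Fix $\epsilon\in(0,1)$, and put $\delta=\epsilon/20$ and $m=\lfloor\delta n\rfloor$. Let $\widehat Q$ be the unbiased sample covariance of $Z_1,\dots,Z_{m+1}$, and define $\widehat\Sigma(w)$ from it. Each method uses $\widehat Q$ to choose a matrix $B=(B_0,\dots,B_S)\in\mathbb R^{p\times d}$ with $\sum_sB_s=I_p$.

Let $\widehat\theta$ and $\widehat V$ be the sample mean and unbiased sample covariance of $BZ_i$ over the other $n'=n-m-1$ observations. We report Hotelling's region
$$\{\theta:\ n'(\theta-\widehat\theta)^\top\widehat V^{-1}(\theta-\widehat\theta)\le h\},\qquad h=\frac{p(n'-1)}{n'-p}F_{p,n'-p,1-\alpha}.\tag{1}$$

The *ridge method* takes $B=\widehat w^\top\otimes I_p$, where
$$\widehat w\in\arg\min_{w\in\mathcal W}\log\det\{\widehat\Sigma(w)+(\delta/b)I_p\}.\tag{2}$$
This is a stabilized, sample-split form of MPPI, and it remains nonconvex.

The *lifted method* works with $A=(A_0,\dots,A_S)\in\mathbb R^{p\times d}$ such that $\bar A=\sum_sA_s$ is symmetric and positive definite. Put $\widehat H_{st}=p^{-1}\operatorname{tr}\widehat Q_{st}$. To additive accuracy $\delta$, minimize
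$$\Psi(A)=p^{-1}\operatorname{tr}(A\widehat QA^\top)-2p^{-1}\log\det\bar A\tag{3}$$
over $A$ and symmetric matrices $T$ and $W$ satisfying
$$\begin{pmatrix}T&A\\A^\top&W\otimes I_p\end{pmatrix}\succeq0,\qquad \operatorname{tr}T\le bp,\qquad \sum_{s,t}|W_{st}|\le1,\qquad\langle\widehat H,W\rangle\le2b.\tag{4}$$
Then take $B=\bar A^{-1}A$.

Here $A_s$ stands for $w_s\Sigma(w)^{-1/2}$, $T$ for $\Sigma(w)^{-1}$, and $W$ for $ww^\top$. The relaxation of $ww^\top$ follows d'Aspremont et al. (2007), and the coupling of $A$ with $W$ resembles multi-task feature learning (Argyriou et al., 2008). The solution need not be rounded to a weight vector, because (1) is valid for every such $B$.

### 3.2 Theoretical Properties

In both theorems, $C$ depends only on $b$, $\epsilon$ and $\alpha$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $n\ge C(p+\kappa\ell/p)$. The ridge region has coverage exactly $1-\alpha$. With probability at least $1-\epsilon$, its radius is at most $(1+\epsilon)r^*$.*

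The cost of searching over sources is divided by $p$, because all $p$ coordinates inform the same weight vector.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $n\ge C(p+\kappa\ell/p+\kappa\sqrt\ell)$. The lifted region is polynomial-time and has coverage exactly $1-\alpha$. With probability at least $1-\epsilon$, its radius is at most $(1+\epsilon)r^*$.*

The two label counts have the same order when $\kappa\sqrt\ell=O(p)$. The next section addresses the extra term when $\kappa$ is larger.

## 4 Lower Bounds for Arbitrary Confidence Regions

Throughout this section, $a>1$ is a fixed rational number and
$$p\to\infty,\qquad n\to\infty,\qquad\kappa=\lceil p^a\rceil,\qquad S=\kappa^3.\tag{5}$$

### 4.1 Construction

**Example 1.** Fix a rational $\tau\in(0,1/2]$, and put $\sigma^2=\kappa/7$ and $k=\lceil2\sigma^2/\tau\rceil$. Let $K\subseteq\{1,\dots,S\}$, and let $\Xi$ be the adjacency matrix of a simple graph on $p$ vertices. For independent $N(0,I_p)$ vectors $U,\xi_1,\dots,\xi_S$, set
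$$Y=\theta+U,\qquad f^{(s)}(X)=\mathbf 1\{s\in K\}\,\Xi U+\sigma\xi_s.\tag{6}$$
The covariate $X$ is the concatenation of these $S$ vectors, and $f^{(s)}$ reads the $s$-th block. Denote this law by $P_{\theta,K,\Xi}$.

Call $\Xi$ *admissible* if $\|\Xi\|\le\sigma$ and the graph has at most $p/2$ edges, at least $p/16$ of which are isolated. An edge is isolated if it meets no other edge.

**Proposition 1.** *Let $b=1+2/\tau$ and $\sigma\ge1$. The laws with $K=\emptyset$ belong to $\mathcal G(\kappa,b)$. If $|K|=k$ and $\Xi$ is admissible, then $P_{\theta,K,\Xi}\in\mathcal G(\kappa,b)$ and $r^*\le\sqrt5\,(2\tau)^{1/32}r_0$.*

On an isolated edge, the informative predictors swap two coordinates. Averaging them almost removes the error in the sum of these coordinates and doubles the error in their difference. This exchange shrinks the volume. It does not reduce the total variance, since $\operatorname{tr}\Sigma(w)\ge\operatorname{tr}\Sigma(e_0)$ for every $w$. The convex trace criterion therefore sees none of the gain.

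### 4.2 Theoretical Properties

Fix $\Lambda>1$ and $\epsilon\in(0,1)$. We consider the conclusion that there are laws $P_p\in\mathcal G(\kappa,b)$ with
$$r^*\le r_0/\Lambda\qquad\text{and}\qquad\liminf_{p\to\infty}P_p\{\operatorname{rad}(\mathcal C)\ge(1-\epsilon)r_0\}\ge1-\alpha.\tag{7}$$
Under these laws the oracle gains a factor $\Lambda^p$ in volume, while $\mathcal C$ has essentially the target-only radius or worse.

**Theorem 3.** *In regime (5), let $b$ be a sufficiently large constant depending on $\Lambda$, and let $\mathcal C$ be any valid region.*

*(i) If $n\le\kappa\log S/(112p)$, then (7) holds.*

*(ii) If $n\le p/100$, there are $P_p\in\mathcal G(\kappa,b)$ with $\liminf_pP_p\{\operatorname{rad}(\mathcal C)\ge\Lambda r^*\}\ge1-\alpha$.*

Both terms in Theorem 1 are therefore necessary in this regime, including the logarithm. The computational bound needs one further assumption.

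**Assumption 3.** Let $M$ and $S$ be polynomially related, with $k'\le M^{1/2-\beta}$ and $k\le S^{1/2-\beta}$ for some fixed $\beta>0$. Consider an $M\times S$ matrix of independent fair bits, and the same matrix with a uniformly random $k'\times k$ submatrix set to one. The acceptance probabilities of any randomized polynomial-time algorithm on these two inputs differ by $o(1)$.

This is the bipartite planted clique conjecture of Brennan and Bresler (2020, Conjecture 2.3), stated for vanishing advantage and with polynomial slack in the planted sizes. It is unproved.

**Theorem 4.** *Suppose Assumption 3 holds. In regime (5), let $b$ be a sufficiently large constant depending on $\Lambda$, and let $n=\lceil p^\nu\rceil$ for a rational $\nu\in[1,a)$. Then (7) holds for every valid polynomial-time region.*

Theorem 4 places no restriction on the estimator or the shape of the region. Even the volume of the region need not be efficiently computable, since the proof uses one membership query.

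Say that the oracle is *attainable* if, for every $\epsilon$ and all large $p$, some valid region has radius at most $(1+\epsilon)r^*$ with probability at least $1-\epsilon$, uniformly over $\mathcal G(\kappa,b)$. Substituting (5) into Theorems 1–4 gives the following comparison.

**Corollary 1.** *In regime (5), let $b$ be a sufficiently large constant and $n=\lceil p^\nu\rceil$ with rational $\nu>1$. The oracle is attainable if and only if $\nu>a-1$. It is attainable in polynomial time if $\nu>a$. Under Assumption 3, it is not attainable in polynomial time if $\nu<a$.*

For $a\ge2$, polynomial time thus multiplies the label requirement by $p^{1+o(1)}$ under Assumption 3.

## 5 Discussion

### 5.1 Scope of the Results

The fixed-dimensional theorems of Li et al. are unaffected. Our results determine how far their oracle guarantee extends in the Gaussian mean problem as the dimension and the number of noisy sources grow. The guarantee here is a factor $1+\epsilon$ in radius, which for growing $p$ is weaker than a volume ratio tending to one.

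The lower bounds hold for every larger class of laws observed through $\mathcal D$. They do not cover an analyst who can evaluate every predictor on every source sample, because our reduction does not simulate those data. The upper bounds use Gaussianity and a known value of $b$.

### 5.2 Future Work

Two questions remain open. One is whether pooling all source covariates removes the computational gap in general. The other is how the thresholds change when Gaussianity is replaced by moment conditions.

## Appendix A. Technical Lemmas

In this appendix $c$ and $C$ are absolute constants. For a bounded $\mathcal R\subset\mathbb R^{p\times d}$, let $\omega(\mathcal R)=\mathbb E\sup_{R\in\mathcal R}\langle R,G\rangle$, where $G$ is standard Gaussian. Besides Gaussian concentration and Bernstein's inequality, we use three standard facts.

* **Majorizing measures** (Talagrand, 2014, Theorem 2.4.1). There are maps $\pi_j:\mathcal R\to\mathcal R$, taking at most $2^{2^j}$ values, with $\sup_R\sum_{j\ge0}2^{j/2}\|R-\pi_jR\|_F\le C\omega(\mathcal R)$.
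* **Mirsky's inequality** (Mirsky, 1960). Ordered singular values satisfy $\sum_j|s_j(R)-s_j(R')|\le\|R-R'\|_*$.
* **Gaussian singular values** (Davidson and Szarek, 2001, Theorem II.13). For $u\ge v$, the singular values of a standard Gaussian $u\times v$ matrix lie within $\sqrt v+t$ of $\sqrt u$ with probability at least $1-2e^{-t^2/2}$.

For a matrix $R$ with $p$ rows, write $\Phi_\eta(R)=p^{-1}\log\det(RR^\top+\eta I_p)$.

**Lemma 1.** *Let $\delta\in(0,1)$, $\eta>0$ and $m\ge Cp/\delta^2$, and let $\Gamma\in\mathbb R^{d\times m}$ be standard Gaussian. With probability at least $1-4e^{-c\delta^2mp}$,*
$$\sup_{R\in\mathcal R}\big|\Phi_\eta(R\Gamma/\sqrt m)-\Phi_\eta(R)\big|\le\delta+\frac{C\,\omega(\mathcal R)}{\delta p\sqrt{\eta m}}.$$

*Proof.* First fix $R$. Let $D$ be the diagonal matrix of eigenvalues of $RR^\top$, and let $m\Omega$ be a standard $p\times p$ Wishart matrix with $m$ degrees of freedom. The variable $\exp\{p\Phi_\eta(R\Gamma/\sqrt m)-p\Phi_\eta(R)\}$ has the law of
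$$\zeta=\frac{\det(D^{1/2}\Omega D^{1/2}+\eta I)}{\det(D+\eta I)}=\sum_{J\subseteq\{1,\dots,p\}}\frac{\eta^{p-|J|}\det D_{JJ}}{\det(D+\eta I)}\,\det\Omega_{JJ}.$$
The coefficients are nonnegative and sum to one. Jensen's inequality gives $\mathbb E\zeta^t\le\max_J\mathbb E(\det\Omega_{JJ})^t$ for $|t|\ge1$.

By Bartlett's decomposition, $\det\Omega_{JJ}$ is a product of at most $p$ independent variables $\chi^2_q/m$ with $m-p<q\le m$. The digamma function satisfies $|\psi(x)-\log x|\le1/x$ and $\psi'(x)\le2/x$ for $x\ge1$. Hence, for $|t|\le m/8$,
$$\log\mathbb E(\chi_q^2/m)^t=\int_0^t\{\psi(q/2+u)-\log(m/2)\}\,du\le C(|t|p+t^2)/m.$$
Apply Markov's inequality with $\pm t$ a small constant multiple of $\delta m$. For an absolute $c_1>0$, this gives
$$\Pr\{|\Phi_\eta(R\Gamma/\sqrt m)-\Phi_\eta(R)|>\delta\}\le2e^{-c_1\delta^2mp}.\tag{8}$$

Let $j_0\ge0$ be the largest integer with $2^{j_0}\le c_1\delta^2mp$. By (8) and a union bound, the deviation is at most $\delta$ at every point $\pi_{j_0}R$, except with probability $2e^{-c\delta^2mp}$.

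We control the remainder in nuclear norm. For a fixed matrix $\Delta$, the function $\Gamma\mapsto\|\Delta\Gamma\|_*$ is $\|\Delta\|_F$-Lipschitz and has mean at most $\sqrt{mp}\|\Delta\|_F$. Therefore
$$\Pr\{\|\Delta\Gamma\|_*>(\sqrt{mp}+4\cdot2^{j/2})\|\Delta\|_F\}\le e^{-8\cdot2^j}.$$
There are at most $2^{3\cdot2^j}$ increments $\Delta=\pi_{j+1}R-\pi_jR$ at level $j$. The complementary bound thus holds for all increments with $j\ge j_0$, except with probability $2e^{-c\delta^2mp}$. At these levels $\sqrt{mp}\le C2^{j/2}/\delta$. Summing the increments gives
$$\|(R-\pi_{j_0}R)\Gamma\|_*\le C\omega(\mathcal R)/\delta\quad\text{for all }R\in\mathcal R.$$
Also $\|R-\pi_{j_0}R\|_*\le C\sqrt p\,2^{-j_0/2}\omega(\mathcal R)\le C\omega(\mathcal R)/(\delta\sqrt m)$.

Finally, $s\mapsto\log(s^2+\eta)$ is $\eta^{-1/2}$-Lipschitz. By Mirsky's inequality, $\Phi_\eta$ is $(p\sqrt\eta)^{-1}$-Lipschitz in nuclear norm. Comparing $R$ with $\pi_{j_0}R$ completes the proof. ∎

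Put $H_{st}=p^{-1}\operatorname{tr}Q_{st}$.

**Lemma 2.** *Under Assumption 1, let $z_1,\dots,z_q$ be i.i.d. $N(0,Q)$ with $q\ge p$, and put $H^{(q)}_{st}=(qp)^{-1}\sum_iz_{is}^\top z_{it}$. Then*
$$\mathbb E\max_{s,t}|H^{(q)}_{st}-H_{st}|\le\rho:=C\kappa(\sqrt\ell/p+\ell/p^2).$$

*Proof.* Each sum $\sum_i\|z_{is}\pm z_{it}\|^2$ is a combination of $qp$ independent $\chi^2_1$ variables with coefficients in $[0,4\kappa]$. By Bernstein's inequality, it lies within $C\kappa(\sqrt{qpx}+x)$ of its mean with probability at least $1-2e^{-x}$. Polarization, a union bound and integration over $x$ bound the expected maximum by $C\kappa\{\sqrt{\ell/(qp)}+\ell/(qp)\}$. ∎

## Appendix B. Proofs of Theorems 1 and 2

Write $\Sigma_*=\Sigma(w^*)$ and $V=BQB^\top$. Given the first $m+1$ observations, the remaining $BZ_i$ are i.i.d. $N(\theta^*,V)$ with $V\succ0$. Hence (1) has exact coverage. We show below that, for each method, with probability at least $1-3\delta$,
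$$p^{-1}\log\det V\le p^{-1}\log\det\Sigma_*+5\delta.\tag{9}$$

To see that (9) suffices, recall that Hotelling's statistic is distributed as $(n'-1)\chi^2_p/\chi^2_{n'-p}$. Thus $h/\chi^2_{p,1-\alpha}\to1$ whenever $n'/p\to\infty$. This follows from Slutsky's theorem for bounded $p$, and from the law of large numbers as $p\to\infty$. For a large enough constant in the theorems, $h\le e^\delta\chi^2_{p,1-\alpha}$ and $n/n'\le e^{3\delta}$.

By the arithmetic–geometric mean and Chebyshev inequalities,
$$\det(V^{-1}\widehat V)^{1/p}\le p^{-1}\operatorname{tr}(V^{-1}\widehat V)\le e^\delta$$
with probability at least $1-\delta$. The squared radius of (1) is $(h/n')\det\widehat V^{1/p}$. So (9) gives radius at most $e^{5\delta}r^*\le(1+\epsilon)r^*$ with probability at least $1-4\delta$.

For the proofs of (9), represent $\widehat Q=Q^{1/2}\Gamma\Gamma^\top Q^{1/2}/m$ with $\Gamma$ as in Lemma 1.

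**Proof of Theorem 1.** Take $\eta=\delta/b$ and $\mathcal R=\{R_w:w\in\mathcal W\}$, where $R_w=(w^\top\otimes I_p)Q^{1/2}$. This set is the convex hull of $S+1$ matrices with Frobenius norm at most $\sqrt{\kappa p}$. Hence $\omega(\mathcal R)\le\sqrt{2\kappa p\ell}$.

Under the stated condition on $n$, the deviation in Lemma 1 is at most $2\delta$ with probability at least $1-\delta$. On that event, (2) gives
$$p^{-1}\log\det V\le\Phi_\eta(R_{\widehat w})\le\Phi_\eta(R_{w^*})+4\delta\le p^{-1}\log\det\Sigma_*+\eta p^{-1}\operatorname{tr}\Sigma_*^{-1}+4\delta.$$
Assumption 2 now yields (9). ∎

**Proof of Theorem 2.** Let $(A,T,W)$ satisfy the first constraint in (4), and let $N=(N_0,\dots,N_S)\in\mathbb R^{p\times d}$. Multiply the block matrix by $(xI_p,-N)$ on the left and by its transpose on the right. The trace is nonnegative for every real $x$, so
$$\langle A,N\rangle^2\le\operatorname{tr}T\cdot\sum_{s,t}W_{st}\langle N_s,N_t\rangle.\tag{10}$$

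*Computation.* Taking $N=A$ in (10) shows that $\|A\|_F^2\le bp$ on the feasible set, which is therefore bounded. A strictly feasible point has $T=bI_p/2$, with $W$ and $A$ small multiples of $I_{S+1}$ and $(I_p,0,\dots,0)$. Problem (3)–(4) is a determinant maximization problem with polynomially many variables and linear matrix inequalities. It is solvable to accuracy $\delta$ in polynomial time (Vandenberghe et al., 1998).

*The oracle is feasible.* A centered Gaussian quadratic form with a positive semidefinite matrix has variance at most twice its squared mean. By Chebyshev's inequality, with probability at least $1-\delta$,
$$\operatorname{tr}\widehat\Sigma(w^*)\le2bp,\qquad\operatorname{tr}\{\Sigma_*^{-1}\widehat\Sigma(w^*)\}\le(1+\delta)p.$$
On this event, $A^*=w^{*\top}\otimes\Sigma_*^{-1/2}$, $T=\Sigma_*^{-1}$ and $W=w^*w^{*\top}$ satisfy (4). The computed solution $A$ therefore obeys
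$$\Psi(A)\le\Psi(A^*)+\delta\le1+2\delta+p^{-1}\log\det\Sigma_*.\tag{11}$$

*The feasible set has small width.* By Lemma 2 and Markov's inequality, $\max_{s,t}|\widehat H_{st}-H_{st}|\le\rho/\delta$ with probability at least $1-\delta$. Every feasible $W$ then satisfies
$$\langle H,W\rangle\le2b+\rho/\delta.\tag{12}$$
Let $\mathcal R$ be the deterministic set of matrices $AQ^{1/2}$ for which some $T$ and $W$ satisfy (12) and the first three constraints in (4).

For standard Gaussian $G\in\mathbb R^{p\times d}$, the $p$ rows of $N=GQ^{1/2}$ are i.i.d. $N(0,Q)$. Thus $\langle N_s,N_t\rangle=p^2H^{(p)}_{st}$ and $\langle AQ^{1/2},G\rangle=\langle A,N\rangle$. By (10), (12), Jensen's inequality and Lemma 2,
$$\omega(\mathcal R)^2\le bp^3\Big(2b+\rho/\delta+\mathbb E\max_{s,t}|H^{(p)}_{st}-H_{st}|\Big)\le C_{b,\delta}\,p^2\big(p+\kappa\sqrt\ell+\kappa\ell/p\big).$$

*Conclusion.* Under the stated condition on $n$, Lemma 1 with $\eta=\delta$ gives deviation at most $2\delta$ on $\mathcal R$, with probability at least $1-\delta$. On the intersection of the three events, $\log x\le x-1$ gives
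$$\begin{aligned}p^{-1}\log\det V&\le\Phi_\delta(AQ^{1/2})-2p^{-1}\log\det\bar A\\&\le p^{-1}\log\det(A\widehat QA^\top+\delta I)+2\delta-2p^{-1}\log\det\bar A\\&\le\Psi(A)-1+3\delta.\end{aligned}$$
Together with (11), this proves (9). ∎

## Appendix C. Proofs of Proposition 1 and Theorem 3

**Proof of Proposition 1.** The independent noises in (6) make $Q$ positive definite. With $t=\sum_{s\in K}w_s$,
$$\Sigma(w)=(I-t\Xi)^2+\sum_{s\in K}w_s^2\,\Xi^2+2\sigma^2\sum_{s\ge1}w_s^2\,I.$$
If $K=\emptyset$, then $Q_{ss}\preceq3\sigma^2I$, $w^*=e_0$ and $\Sigma(w^*)=I$. This proves the first claim.

Now let $|K|=k$ and let $\Xi$ be admissible. Then $Q_{ss}\preceq\{(1+\sigma)^2+3\sigma^2\}I\preceq\kappa I$. Put $\tau'=2\sigma^2/k\in[\tau/2,\tau]$. For fixed $t$, the smallest covariance in the Loewner order puts weight $t/k$ on each source in $K$ and the rest on the target. Hence some oracle covariance has the form
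$$\Sigma_t=(I-t\Xi)^2+t^2(\tau'I+\Xi^2/k),\qquad t\in[0,1].$$

Since $\operatorname{tr}\Xi=0$ and $\operatorname{tr}\Xi^2\le p$, we have $\operatorname{tr}\Sigma_t\le4p\le bp$. For any eigenvalue $\lambda$ of $\Xi$, the Cauchy–Schwarz inequality gives
$$1\le\{(1-t\lambda)^2+\tau't^2\}(1+\lambda^2/\tau').$$
Thus $\operatorname{tr}\Sigma_t^{-1}\le p+p/\tau'\le bp$, which verifies Assumption 2.

Each isolated edge contributes an eigenvalue $1$ to $\Xi$. So $\Sigma_1$ has at least $p/16$ eigenvalues equal to $\tau'+1/k\le2\tau\le1$. The product of its other eigenvalues is at most $\det(I+\Sigma_1)\le5^p$. Therefore $\det\Sigma_1\le5^p(2\tau)^{p/16}$, whereas $\Sigma(e_0)=I$. ∎

From now on, fix $\tau$ so small that $\sqrt5(2\tau)^{1/32}\le1/\Lambda$ and $2(10\tau)^{1/4}\le1/\Lambda$. Let $b\ge1+2/\tau$.

Among sets of a given volume, a ball about the mean has the greatest isotropic Gaussian measure. Hence
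$$\operatorname{rad}(\mathcal C)\le r\quad\Longrightarrow\quad N(x,vI_p)(\mathcal C)\le\Pr(\chi_p^2\le r^2/v)\quad\text{for all }x.\tag{13}$$

Define two experiments, each with $\theta\sim N(0,I_p)$ and data generated by (6). Under $\mathbb P_0$, take $K=\emptyset$. Under $\mathbb P_1$, draw $(K,\Xi)$ independently of $\theta$, with $|K|=k$ and with $\Xi$ admissible with probability tending to one. In both experiments, use fresh randomness to draw
$$\theta'\sim N\Big(\frac{n\bar Y}{n+1},\frac{I_p}{n+1}\Big).\tag{14}$$

**Lemma 3.** *If $\mathcal C$ is valid and $\mathbb P_0(\theta'\in\mathcal C)-\mathbb P_1(\theta'\in\mathcal C)\to0$, then (7) holds.*

*Proof.* Under $\mathbb P_0$, (14) is the posterior law of $\theta$. Thus $(\mathcal D,\theta')$ and $(\mathcal D,\theta)$ have the same law, and validity gives $\mathbb P_0(\theta'\in\mathcal C)\ge1-\alpha$.

Under $\mathbb P_1$, condition on the data and the region. Since $r_0^2=\chi^2_{p,1-\alpha}/n$, (13) gives
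$$\mathbb P_1(\theta'\in\mathcal C)\le\mathbb P_1\{\operatorname{rad}(\mathcal C)\ge(1-\epsilon)r_0\}+\Pr\Big\{\chi_p^2\le(1-\epsilon)^2\frac{n+1}{n}\chi^2_{p,1-\alpha}\Big\}.$$
The last term tends to zero, so the first is at least $1-\alpha-o(1)$. By averaging, the same bound holds for some fixed $(\theta,K,\Xi)$ with $\Xi$ admissible. Proposition 1 completes the proof. ∎

It is convenient to write the data in matrix form. Let $\mathbf U_s\in\mathbb R^{2n\times p}$ stack the vectors $U$ of the $n$ target observations and the $n$ observations of source $s$. These matrices share their first $n$ rows. The values of $f^{(s)}$ in $\mathcal D$ form the matrix
$$\mathbf F_s=\mathbf 1\{s\in K\}\mathbf U_s\Xi+\sigma\mathbf N_s,\tag{15}$$
where the $\mathbf N_s$ are standard Gaussian and independent of each other and of all other variables.

**Proof of Theorem 3(i).** Let $\Xi$ be a fixed matching with $\lfloor p/2\rfloor$ edges, and let $K$ be a uniform $k$-subset. With probability tending to one, $\|\mathbf U_s\|_F^2\le4np$ for every $s$. On this event,
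$$\|\mathbf U_s\Xi\|_F^2/\sigma^2\le28np/\kappa\le(\log S)/4.$$
Condition on $\theta$ and on such matrices $\mathbf U_s$, and let $K'$ be an independent copy of $K$. By (15), the likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ has second moment
$$\mathbb E\exp\Big(\sum_{s\in K\cap K'}\|\mathbf U_s\Xi\|_F^2/\sigma^2\Big)\le\mathbb E\,S^{|K\cap K'|/4}\le(1+kS^{-3/4})^k\to1.$$
The second inequality follows by expanding over subsets $J\subseteq K$ and using $\Pr(J\subseteq K')\le(k/S)^{|J|}$. The limit uses $k=O(S^{1/3})$. The two laws of $\mathcal D$ are therefore $o(1)$ apart in total variation, and Lemma 3 applies. This use of indistinguishability for confidence sets is standard; see Low (1997). ∎

**Proof of Theorem 3(ii).** Let $q=\lfloor p/2\rfloor$. Draw $\theta\sim N(0,I_p)$ and a $p\times q$ matrix $D$ with independent $N(0,1/q)$ entries. Put $Y_i=\theta+Dg_i+\sqrt\tau U_i$, with $g_i$ and $U_i$ standard Gaussian. Let all predictions be independent standard Gaussian noise.

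With probability tending to one, $\|D\|\le3$. For such $D$, we have $Q_{ss}\preceq12I$, $w^*=e_0$ and $\Sigma(w^*)=DD^\top+\tau I$. This matrix has trace at most $5p$, and its inverse has trace at most $p/\tau$. The law thus belongs to $\mathcal G(\kappa,b)$ for large $p$. Its oracle radius satisfies $r^*\le(10\tau)^{1/4}\bar r$, where $\bar r^2=\chi^2_{p,1-\alpha}/n$.

Condition on $g_1,\dots,g_n$ and $\theta$, and integrate out $D$. The vectors $(Y_{1j},\dots,Y_{nj})$, $j\le p$, are then independent $N(\theta_j\mathbf 1,\Omega)$, where $\Omega=(g_i^\top g_{i'}/q)_{i,i'}+\tau I_n$. Since $n\le p/100$, we have $\Omega\succeq I_n/2$ with probability tending to one.

On that event, the posterior of $\theta$ given the data and the $g_i$ is isotropic Gaussian with variance at least $1/(1+2n)\ge1/(3n)$. By (13),
$$\Pr\{\theta\in\mathcal C,\ \operatorname{rad}(\mathcal C)\le\bar r/2\}\le\Pr(\chi^2_p\le\tfrac34\chi^2_{p,1-\alpha})+o(1)\to0.$$
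Validity gives $\Pr(\theta\in\mathcal C)\ge1-\alpha-o(1)$. Hence $\operatorname{rad}(\mathcal C)\ge\bar r/2\ge\Lambda r^*$ with probability at least $1-\alpha-o(1)$. Averaging selects a suitable $(\theta,D)$ with $\|D\|\le3$. ∎

## Appendix D. Proof of Theorem 4

Put $\gamma=\min(a-\nu,1)/2$ and
$$M=\lfloor p^{2-\gamma}\rfloor,\qquad k'=\lfloor p^{1-\gamma}\rfloor,\qquad L=\lfloor p/(4k')\rfloor,\qquad\mu=1/\log p.$$
For large $p$, we have $ML\le\binom p2$ and $k'L\le p/4$. Moreover $k'L/p\to1/4$. Assumption 3 applies to $(M,S,k',k)$, because $(1-\gamma)/(2-\gamma)<1/2$ and $k=O(S^{1/3})$.

We map an $M\times S$ bit matrix to a dataset. Let $J$ and $K$ be its planted rows and columns, both empty under the null. Step 1 is the Gaussianization device of Ma and Wu (2015). The noise completion in Step 3 follows the Bernoulli rotations of Brennan and Bresler (2020).

**Step 1: from bits to Gaussians.** Let $I_\mu=\{x:e^{\mu x-\mu^2/2}\le3/2\}$ and $q_\mu=N(\mu,1)(I_\mu)$. For large $p$, a Gaussian tail bound gives $q_\mu\ge1-e^{-1/(32\mu^2)}\ge3/4$.

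For each entry, draw $x\sim N(0,1)$ and a bit that equals one with probability $\mathbf 1\{x\in I_\mu\}e^{\mu x-\mu^2/2}/(2q_\mu)$. This bit is marginally fair. Repeat until it equals the input entry, for at most $p$ trials, and output $x$.

Apart from a failure probability $2^{-p}$, a fair input produces $N(0,1)$. An input equal to one produces $N(\mu,1)$ conditioned on $I_\mu$. So, up to total variation $MS(2^{-p}+e^{-1/(32\mu^2)})=o(1)$, the columns given $(J,K)$ become independent vectors
$$z_s\sim N\big(\mu\mathbf 1\{s\in K\}\mathbf 1_J,\ I_M\big).$$

**Step 2: from planted rows to a sparse graph.** Choose uniformly at random $M$ disjoint sets of $L$ edges in the complete graph on $p$ vertices. Let $\Xi_1,\dots,\Xi_M$ be their adjacency matrices. Disjointness gives
$$\Big\|\sum_{u=1}^Mx_u\Xi_u\Big\|_F^2=2L\|x\|^2\qquad(x\in\mathbb R^M).\tag{16}$$

Under the alternative, $\Xi=\sum_{u\in J}\Xi_u$ is a uniformly random graph with $k'L$ edges. In a random ordering of these edges, a given edge is isolated with probability tending to $e^{-1}$. Two given edges are both isolated with probability tending to $e^{-2}$. By Chebyshev's inequality, the number of isolated edges divided by $p$ tends in probability to $1/(4e)>1/16$. Also $\|\Xi\|^2\le2k'L\le\sigma^2$ for large $p$. Thus $\Xi$ is admissible with probability tending to one.

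**Step 3: generating the data.** Draw $\theta\sim N(0,I_p)$ and the matrices $\mathbf U_s$ of (15). Add $\theta$ to their common first $n$ rows to obtain $Y_1,\dots,Y_n$. Define linear maps $\mathcal L_s:\mathbb R^M\to\mathbb R^{2n\times p}$ by
$$\mathcal L_sx=\mu^{-1}\mathbf U_s\sum_ux_u\Xi_u.$$
Since $n\ge p$, we have $\max_s\|\mathbf U_s\|\le4\sqrt n$ except with probability $2Se^{-n/2}=o(1)$. If this fails, output an arbitrary dataset. Otherwise (16) gives
$$\|\mathcal L_s\|^2\le32nL\log^2p=O(p^{\nu+\gamma}\log^2p)=o(\sigma^2).$$

For large $p$, we can therefore use fresh standard Gaussian matrices $\mathbf G_s$ to compute
$$\mathbf F_s=\mathcal L_sz_s+(\sigma^2\,\mathrm{Id}-\mathcal L_s\mathcal L_s^*)^{1/2}\mathbf G_s.$$
Condition on $\theta$, $J$, $K$, the $\Xi_u$ and the $\mathbf U_s$. The matrices $\mathbf F_s$ are then independent and Gaussian, with covariance $\sigma^2\,\mathrm{Id}$ and mean $\mathbf 1\{s\in K\}\mathbf U_s\Xi$. This is exactly (15).

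Up to $o(1)$ in total variation, the construction thus maps the null to $\mathbb P_0$ and the planted law to an experiment $\mathbb P_1$ of Appendix C. It runs in polynomial time and does not use $J$ or $K$.

**Step 4: one membership query.** Draw $\theta'$ by (14), and accept if $\theta'\in\mathcal C(\mathcal D)$. This is a polynomial-time test on the bit matrix. Assumption 3 gives $\mathbb P_0(\theta'\in\mathcal C)-\mathbb P_1(\theta'\in\mathcal C)\to0$, and Lemma 3 yields (7). ∎
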